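\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ARL}{\mathbf{ARL}_v}

\begin{document}

\title{A Short Proof of Corrected Average Run Length Estimates for the CUSUM Test with Observation-Adjusted Control Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Tang and Han (2024) estimates the average run length (ARL) of the CUSUM test with observation-adjusted control limits (CUSUM-OAL) under negative, zero and positive drift. We show that the theorem is false as printed: the exponent for negative drift and the constant for positive drift are wrong in general. We give a short proof of a corrected theorem, covering all three cases under weaker hypotheses. For zero drift it implies the printed bounds and sharpens them to an exact asymptotic formula. The corrections are illustrated with normal and extremely heavy-tailed observations.
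\end{abstract}

\section{Introduction}

A sequential test for a change in distribution should signal soon after the change and seldom before it. Both requirements are usually expressed through the average run length (ARL); see, for example, \cite{Siegmund} and \cite{Lai}. The standard procedure is the CUSUM test of \cite{Page},
\[
T_C(c)=\min\Big\{n\ge1:\ \max_{1\le k\le n}\sum_{i=n-k+1}^n Z_i\ge c\Big\},
\]
where the $Z_i$ are log-likelihood ratios and $c$ is a constant control limit.

Limits that vary with time were studied by \cite{Margavio}, \cite{Steiner} and others. \cite{TH23,TH24} let the limit depend on the data. Their CUSUM-OAL test replaces $c$ by $cg(\hat Z_n)$, where $g$ decreases and $\hat Z_n$ is a sliding average of the $Z_i$. Theorem 2.1 of \cite{TH24} gives formulas for its ARL that are exponential, roughly quadratic or linear in $c$, according to the sign of $EZ_1$. The argument for it, which also appears in \cite{TH23}, is the only one we know. It uses a Taylor expansion of $g$, several auxiliary generating functions, a four-part decomposition of the no-alarm event, an inequality for associated variables and results on stopped random walks.

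Our aim is a simpler proof. \emph{The theorem cannot be proved exactly as printed, because two of its three formulas are false.} We therefore prove the remaining formula in a stronger form, refute the other two, and prove corrected versions of them without adding hypotheses.

The proof needs none of the devices just listed. It has three ingredients:
\begin{itemize}
\item two elementary bounds on the stopping time, from disjoint blocks and a union bound;
\item one limit law for the stopping time, common to the three cases;
\item for negative drift, Cram\'er's theorem applied to two consecutive stretches of observations.
\end{itemize}
The other outside inputs are the strong law of large numbers and, for zero drift, Donsker's theorem and L\'evy's description of reflected Brownian motion. The last two are needed only to identify the exact constant (Remark~\ref{rem:elementary}).

The block bound is taken from \cite{TH23,TH24}. Pairing it with a union bound is classical, as in \cite{ER}. Minimizing a rate over broken lines, and the exponential tail of a rate function evaluated at a sample mean, are familiar from sample path large deviations \citep[Section 5.1]{DZ}. For constant limits, the Brownian approximation of the ARL goes back at least to \cite{Reynolds}, and mean passage times of the reflected walk are studied by \cite{DMS}.

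Section 2 states the printed estimate and its correction. Section 3 contains the counterexamples, and Section 4 concludes. The proof occupies the Appendix.

\section{The CUSUM-OAL test and estimation of its ARL}

Take the change-point to be $\tau=1$, so that the observations $X_i$ are i.i.d.\ with some law $P_v$. Let $Z_i=\ln[p_{v_1}(X_i)/p_{v_0}(X_i)]$, where $p_{v_0}$ is the in-control density and $p_{v_1}$ is a reference density, possibly a mixture. We use only the fact that the $Z_i$ are i.i.d., and we write $P,E$ for $P_v,E_v$. As the printed formulas presuppose, $\mu=EZ_1$ is finite, and so is $\sigma^2=EZ_1^2$ when $\mu=0$.

Fix $0<a<\infty$ and let $m=\lceil ac+1\rceil$ be the window length. Put $S_0=0$, $S_n=Z_1+\dots+Z_n$ and
\[
M_n=\max_{1\le k\le n}(S_n-S_{n-k}),\qquad
\hat Z_n=\frac{S_n-S_{n-j}}{j}\quad\text{with } j=\min\{n,m\}.
\]
The CUSUM-OAL test and its ARL are
\[
T=\min\{n\ge1:\ M_n\ge cg(\hat Z_n)\},\qquad \ARL=ET.
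\]
We work under three conditions.

\medskip
\noindent\textbf{(I)} $Z_1$ is not constant, and $P(Z_1>0)>0$.\\
\textbf{(II)} $h(\theta)=Ee^{\theta Z_1}$ is finite for some $\theta>0$.\\
\textbf{(III)} $g$ is continuous and non-increasing, and $g(0)>0$.
\medskip

\cite{TH24} assume (I), (II) and a stronger form of (III): their $g$ is decreasing, vanishes at a positive point and has a bounded continuous second derivative. For $\mu<0$ they define $\theta^*>0$ and $u$ by $H(\theta^*)=0$ and $u=H'(\theta^*)$, where
\[
H(\theta)=\frac{au}{g(\mu)}\ln Ee^{\theta[Z_1+|g'(\mu)|(Z_1-\mu)/a]}+\Big(1-\frac{au}{g(\mu)}\Big)\ln h(\theta),
\]
and they also assume $a\le g(\mu)/u$. Their assertion is that, as $c\to\infty$,
\begin{equation}\label{printed}
\ARL=(1+o(1))\times
\begin{cases}
A\,e^{c\theta^*g(\mu)}/|\mu| &\text{if }\mu<0,\\
B\,(cg(0))^2/\sigma^2 &\text{if }\mu=0,\\
cg(\mu)/\mu &\text{if }\mu>0.
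\end{cases}
\end{equation}
Here $1/(b_0c)\le A\le cg(\mu)/u$ for a certain constant $b_0>0$, and $1/(8\ln c)\le B\le1/(1-\Phi(1))$, with $\Phi$ the standard normal distribution function.

The corrected estimate involves three quantities. Write $g^+=\max\{g,0\}$, and let $x^*\in(0,\infty]$ be the smallest zero of $g$, with $x^*=\infty$ if there is none. The first quantity is the probability of surviving the start-up period,
\[
q=P(S_n<nx^*\text{ for all }n\ge1).
\]
The second is the largest probability with which a sum of prescribed length reaches the limit,
\[
\pi_c=\sup_{k\ge1}p_k,\qquad p_k=P\big(S_k\ge cg^+(S_m/m)\big).
\]
The third will be the exponential rate of $\pi_c$. Let $I(y)=\sup_{\theta\ge0}\{\theta y-\ln h(\theta)\}$. Consider the concave broken lines $f$ that start at $f(0)=0$, run with slope $y_1$ for a time $t_1>0$, and then run with slope $y_2\le y_1$ for a time $t_2>0$. Straight segments are included. Call $f$ \emph{admissible} if
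\[
t_1+t_2\ge a\qquad\text{and}\qquad \max f\ge g\big(f(a)/a\big),
\]
and set
\[
J(f)=t_1I(y_1)+t_2I(y_2),\qquad \gamma=\inf\{J(f):\ f\text{ admissible}\}.
\]

\begin{theorem}\label{main}
Assume \textup{(I)--(III)}. Then $q>0$ whenever $g(\mu)>0$, and as $c\to\infty$,
\begin{equation}\label{correct}
\ARL=
\begin{cases}
A_c/\pi_c=e^{c\gamma+o(c)} &\text{if }\mu<0,\\[2pt]
(q+o(1))\,(cg(0))^2/\sigma^2 &\text{if }\mu=0,\\[2pt]
q\,cg^+(\mu)/\mu+o(c) &\text{if }\mu>0.
\end{cases}
\end{equation}
In the first case $0<\gamma<\infty$, and there is a constant $b$ such that $1/(bc)\le A_c\le bc$ for all large $c$.
\end{theorem}

\begin{remark}
The theorem needs no derivative of $g$ and no upper bound on $a$, and (II) is used only when $\mu<0$. In that case the ARL is located up to a factor of order between $1/c$ and $c$, as in (\ref{printed}), but the reference quantity is $1/\pi_c$. Example~\ref{ex:prefactor} shows that in general no pure exponential can play this role.
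\end{remark}

For $\mu\ge0$ the two estimates compare as follows.

\begin{corollary}\label{cor}
Assume \textup{(I)--(III)}. The second line of \textup{(\ref{printed})} holds, with $B=q$. If $\mu>0$ and $g(\mu)>0$, the third line holds if and only if $P(Z_1<x^*)=1$. For such $\mu$ it always holds for the modified test that disregards alarms at times $n\le\sqrt c$.
\end{corollary}

\section{Examples}

\begin{example}[The first and third lines of (\ref{printed}) are false]\label{ex:normal}
Let $P_v=N(v,1)$, $v_0=0$ and $v_1=1$, so that $Z_1\sim N(\mu,1)$ with $\mu=v-\frac12$. Take $a=1$ and $g(x)=3-x$. For $-\frac12\le\mu<0$,
\[
H(\theta)=\mu\theta+\frac{\theta^2}{2}\Big(1+\frac{3u}{g(\mu)}\Big).
\]
This quadratic has opposite slopes at its two roots, so $u=|\mu|$ and $g(\mu)/u\ge6>a$. Thus all the hypotheses of \cite{TH24} are met.

Let $v=0$. Then $g(\mu)=7/2$ and $\theta^*=7/10$, so (\ref{printed}) asserts that $\ln ET\sim2.45\,c$. But if $n\ge m$ and $\hat Z_n\ge3/2$, then $M_n\ge3m/2\ge cg(\hat Z_n)$, and the test has stopped by time $n$. Looking at the independent windows that end at $m,2m,\dots$, we get
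\[
ET\le\frac{m}{P(S_m\ge3m/2)}=\frac{m}{1-\Phi(2\sqrt m)}=e^{2c+o(c)}.
\]
This refutes the first line directly, whether or not alarms before time $m$ are counted.

Now let $v=3$. Then $\mu=5/2$, $g(\mu)=1/2$ and $q\le P(Z_1<3)=\Phi(1/2)<0.7$. By Theorem~\ref{main}, the ARL is eventually less than $0.7$ times the value in the third line of (\ref{printed}).
\end{example}

\begin{remark}
For $\mu<0$, the argument of \cite{TH24} replaces $g$ by its tangent at $\mu$, although $\hat Z_n$ need not be near $\mu$ on the rare event of an alarm. It also asserts that $p_k\le e^{-c\theta^*g(\mu)(1+o(1))}$ for all $k$. This fails above for $k=m$, even though $g$ is linear. For $\mu>0$ the argument uses $T\to\infty$ as $c\to\infty$, which fails on an event of probability $1-q$.
\end{remark}

\begin{example}[Extremely heavy tails]
Let $X_i$ have density $\alpha x^{-1-\alpha}$ on $x\ge1$, with in-control index $\alpha_0<1$ and reference index $\alpha_1<\alpha_0$. Suppose that $\mu<x^*<\infty$. The variables $\eta_i=\alpha\ln X_i$ are standard exponential, and $S_n-nx^*$ is a fixed positive multiple of
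\[
U_n=\sum_{i=1}^n(\eta_i-\kappa),\qquad \kappa=\frac{\alpha\,[x^*+\ln(\alpha_0/\alpha_1)]}{\alpha_0-\alpha_1}>1.
\]
The classical ruin computation now gives $q$. Let $\lambda\in(0,1)$ solve $1-\lambda=e^{-\kappa\lambda}$. Then $e^{\lambda U_n}$ is a martingale tending to $0$. If $(U_n)_{n\ge1}$ enters $[0,\infty)$, its first value there is standard exponential. Optional stopping yields $1=(1-q)/(1-\lambda)$, so $q=\lambda<1$. For $\alpha_0=0.9$, $\alpha=\alpha_1=0.5$ and $x^*=1$, we find $\mu\approx0.21$ and $q\approx0.79$.
\end{example}

\begin{example}[Changing the exponent is not enough]\label{ex:prefactor}
Let $p_{v_0}(x)$ and $p_{v_1}(x)$ be proportional to $e^{-2x-\sqrt x}$ and $e^{-x-\sqrt x}$ on $x>0$, and let $v=v_0$. Then $Z_1-X_1$ is constant, $\mu<0$, $h(1)=1$, $h(2)<\infty$, and $h=\infty$ on $(2,\infty)$. Put $d=E(Z_1e^{2Z_1})/h(2)$. Take $a=1$ and a smooth strictly decreasing $g$, with $g''$ bounded, such that
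\[
g'(\mu)=0,\qquad g(d+1)>I(d+2),\qquad g(d+2)=0.
\]
Here $\theta^*=1$ and $0<u=h'(1)<d<I(d+2)<g(\mu)$, so the hypotheses of \cite{TH24} hold again. We show in the Appendix that $e^{-c\gamma}ET$ grows faster than every power of $c$. Since it is also $e^{o(c)}$, there is no $\gamma'$ for which $e^{-c\gamma'}ET$ stays between two powers of $c$.
\end{example}

\section{Conclusion}

(1) The exponential, quadratic and linear growth of the ARL described by \cite{TH24} is correct when $g(\mu)>0$. It follows from two elementary bounds and textbook limit theorems, for any continuous non-increasing $g$ with $g(0)>0$.

\medskip
\noindent(2) Two of the printed formulas must be changed. For negative drift the exponent is $\gamma$ in place of $\theta^*g(\mu)$, and for positive drift a factor $q$ is missing. For zero drift the printed bounds hold, and the constant they leave undetermined is the same number $q$.

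\section*{APPENDIX: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We use Chernoff's bound and Cram\'er's theorem in the following form, valid for every i.i.d.\ real sequence and every real $y$ \citep[see][]{CP}:
\begin{equation}\label{cramer}
P(S_n\ge ny)\le e^{-nI(y)},\qquad \lim_{n\to\infty}\frac1n\ln P(S_n\ge ny)=-I(y).
\end{equation}

\noindent\textbf{Proof of Theorem \ref{main}.}
If $g(\hat Z_n)\le0$, then $\hat Z_n>0$ and hence $M_n>0$. So replacing $g$ by $g^+$ does not change $T$. It does not change $q$, $\pi_c$ or $\gamma$ either, and we assume from now on that $g\ge0$.

\medskip
\noindent\emph{Step 1. Two bounds.}
Let $\ell=\max\{k,m\}$. For $n\ge\ell$, the event $G_{n,k}=\{S_n-S_{n-k}\ge cg(\hat Z_n)\}$ depends only on $Z_{n-\ell+1},\dots,Z_n$. Reversing their order shows that it has probability $p_k$. The events $G_{\ell,k},G_{2\ell,k},\dots$ are independent and each forces an alarm, so
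\begin{equation}\label{block}
P(T>j\ell)\le(1-p_k)^j\quad(j\ge0),\qquad ET\le\ell/p_k.
\end{equation}
Conversely, an alarm at a time $n\ge m$ requires one of the events $G_{n,k}$, so
\begin{equation}\label{union}
P(m\le T\le N)\le N\sum_{k\ge1}p_k\qquad(N\ge0).
\end{equation}

\noindent\emph{Step 2. The limit law.}
If $\mu\ne0$, put $r=c$ and $Y(s)=\mu s$. If $\mu=0$, put $r=c^2$ and $Y=\sigma W$, where $W$ is a standard Brownian motion. By the strong law or by Donsker's theorem, the process $S_{\lfloor rs\rfloor}/c$ converges in law to $Y(s)$, uniformly on bounded intervals. Let
\[
R_t=\max_{0\le s\le s'\le t}\big(Y(s')-Y(s)\big).
\]
We claim that, for every $t>0$ with $P(R_t=g(\mu))=0$,
\begin{equation}\label{limit}
P(T>tr)\longrightarrow q\,P\big(R_t<g(\mu)\big).
\end{equation}

Put $L=\lfloor\sqrt c\rfloor$, $N=\lfloor tr\rfloor$ and $D=\sum_{i\le L}|Z_i|$, so that $D/c\to0$ almost surely. First,
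\[
\max_{L<n\le N}|\hat Z_n-\mu|\to0\quad\text{in probability}.
\]
For $n\le m$ this is the strong law. For $n>m$, the number $a|\hat Z_n-\mu|$ is at most the absolute increment of $(S_{\lfloor rs\rfloor}-\mu\lfloor rs\rfloor)/c$ over an interval of length $m/r$. If $\mu\neq0$, this process tends uniformly to zero. If $\mu=0$, it has a continuous limit and $m/r\to0$.

Next, discarding the first $L$ observations changes $M_n$ by at most $D$. Since $g$ is continuous,
\[
\max_{L<n\le N}\Big\{\frac{M_n}{c}-g(\hat Z_n)\Big\}
=\max_{L\le j<n\le N}\frac{S_n-S_j}{c}-g(\mu)+o_P(1).
\]
We have $T>N$ exactly when $T>L$ and the left side is negative. The maximum on the right is independent of $\{T>L\}$ and converges in law to $R_t$. Therefore
\[
P(T>tr)=P(T>L)\,P\big(R_t<g(\mu)\big)+o(1).
\]
If $g(\mu)=0$, the second factor vanishes and (\ref{limit}) follows.

Suppose that $g(\mu)>0$, that is, $\mu<x^*$. If $S_n\ge nx^*$ for some $n\ge1$, then $T\le n\le L$ for all large $c$. If not, the strong law gives $\bar x=\sup_nS_n/n<x^*$ almost surely. Then, for all large $c$,
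\[
M_n\le D<cg(\bar x)\le cg(\hat Z_n)\qquad(n\le L),
\]
so $T>L$. Hence $P(T>L)\to q$, which proves (\ref{limit}).

Moreover $q>0$ in this case. This is clear if $x^*=\infty$. Otherwise $S_n-nx^*\to-\infty$, so almost surely there is a $j\ge0$ after which this walk stays strictly below its value at $j$. For each fixed $j$ that event has probability $q$, so $q\ne0$.

\medskip
\noindent\emph{Step 3. The cases $\mu\ge0$.}
Choose $K>a$ with $P(Y(K)>g(\mu))>0$, and let $k=\lfloor Kr\rfloor$. Since $g(S_m/m)\to g(\mu)$, we have $\liminf_{c\to\infty}p_k>0$. By (\ref{block}), there are constants $C,\delta>0$ such that $P(T>tr)\le Ce^{-\delta t}$ for all $t$ and all large $c$. Also, (\ref{limit}) holds for all but countably many $t$, because $R_t$ equals $\mu t$ if $\mu>0$ and has the law of $\sqrt t\,R_1$ if $\mu=0$. By dominated convergence,
\[
\frac{ET}{r}=\int_0^\infty P(T>tr)\,dt\longrightarrow q\int_0^\infty P\big(R_t<g(\mu)\big)\,dt.
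\]
For $\mu>0$ the last integral is $g(\mu)/\mu$. For $\mu=0$, L\'evy's theorem says that the process $W(s)-\min_{[0,s]}W$ has the law of $|W|$ \citep[Chapter VI, Section 2]{RY}. The integral is then the mean exit time of $W$ from $(-g(0)/\sigma,\,g(0)/\sigma)$, which is $g(0)^2/\sigma^2$. This proves the last two lines of (\ref{correct}).

\medskip
\noindent\emph{Step 4. The rate of $\pi_c$ for $\mu<0$.}
By (II) and $h'(0+)=\mu<0$, we can fix $\theta>0$ with $h(\theta)<1$. Then $I(y)\ge\theta y^+$. Fix also $x_0\in(0,x^*)$. Comparing $f(a)/a$ with $x_0$, we see that every admissible $f$ satisfies
\[
J(f)\ge\theta\max f\ge\theta\min\{ax_0,\,g(x_0)\}>0.
\]
So $\gamma>0$, and every admissible $f$ has $y_1>0$. By (I) and (\ref{cramer}), $I(y)<\infty$ for some $y>0$. A long segment of slope $y$ is admissible, so $\gamma<\infty$. We now show that
\begin{equation}\label{rate}
e^{-c\gamma+o(c)}\le\pi_c\le(1+c\gamma)e^{-c\gamma}.
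\end{equation}

\emph{Upper bound.} The function $I$ is non-decreasing, so $\{y:nI(y)\ge w\}$ is an increasing union of half-lines $[y,\infty)$ with $nI(y)\ge w$. Chernoff's bound therefore gives
\begin{equation}\label{expo}
P\big(nI(S_n/n)\ge w\big)\le e^{-w}.
\end{equation}
Cut the first $\max\{k,m\}$ observations into two stretches at $\min\{k,m\}$. Let $\xi_i$ be the length of the $i$th stretch times the value of $I$ at its average, with $\xi_2=0$ if $k=m$.

Draw the broken line from the origin through the points $(k/c,S_k/c)$ and $(m/c,S_m/c)$, taken in order of time. If it is not concave, exchange its two pieces, which can only raise it. The resulting concave line $f$ has $cJ(f)=\xi_1+\xi_2$ and $\max f\ge S_k/c$. Since $a\le m/c$, concavity also gives $f(a)/a\ge S_m/m$. Thus $f$ is admissible whenever $S_k\ge cg(S_m/m)$, and
\begin{equation}\label{incl}
\{S_k\ge cg(S_m/m)\}\subset\{\xi_1+\xi_2\ge c\gamma\}.
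\end{equation}
By (\ref{expo}), the independent variables $\xi_1,\xi_2$ are stochastically dominated by standard exponential variables. Hence $p_k\le(1+c\gamma)e^{-c\gamma}$ for every $k$.

\emph{Lower bound.} Let $f$ be admissible with $J(f)<\infty$, and put $n_i=\lceil t_im/a\rceil$. Then $ct_i\le n_i\le ct_i+O(1)$ and $n_1+n_2\ge m$. Cut the first $n_1+n_2$ observations at $n_1$ and at $m$, into at most three stretches. Consider the event that each stretch up to $n_1$ has average at least $y_1$, and each later stretch has average at least $y_2$.

Let $k=n_1$ if $y_2\le0$, and $k=n_1+n_2$ otherwise. On this event,
\[
S_k\ge n_1y_1+n_2y_2^+\ge c\max f,\qquad
\frac{S_m}{m}\ge y_2+(y_1-y_2)\min\Big\{1,\frac{n_1}{m}\Big\}\ge\frac{f(a)}{a},
\]
and so $S_k\ge cg(S_m/m)$.

Since $I(y_i)<\infty$, (\ref{cramer}) shows that $P(Z_1\ge y_i)>0$ and that $\ln P(S_n\ge ny_i)+nI(y_i)$ is finite and $o(n)$. It is therefore $o(c)$ uniformly in $n\le n_1+n_2$. Multiplying over the stretches gives $\pi_c\ge p_k\ge e^{-cJ(f)+o(c)}$. Taking the infimum over $f$ proves (\ref{rate}).

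\medskip
\noindent\emph{Step 5. The case $\mu<0$.}
We have $p_k\le P(S_k\ge0)\le h(\theta)^k$. Choose $K>a$ with $h(\theta)^K<e^{-\gamma}$. For large $c$ we have $m\le Kc$ and, by (\ref{rate}), $\sum_{k>Kc}p_k<\pi_c$. So $\pi_c=p_k$ for some $k\le Kc$, and $\sum_kp_k\le2Kc\,\pi_c$. Now (\ref{block}) gives
\[
ET\le Kc/\pi_c.
\]
Here $R_t=0<g(\mu)$, so (\ref{limit}) gives $P(T\ge m)\ge P(T>Kc)\ge3q/4$ for large $c$. With $N=\lfloor q/(4Kc\,\pi_c)\rfloor$, (\ref{union}) yields $P(T>N)\ge3q/4-q/2=q/4$. Hence
\[
ET\ge(N+1)P(T>N)\ge\frac{q^2}{16Kc\,\pi_c}.
\]
Together with (\ref{rate}), this proves the first line of (\ref{correct}), with $b=16K/q^2$. \qed

\bigskip
\noindent\textbf{Proof of Corollary \ref{cor}.}
For $\mu=0$ we have $0<q\le1$, so $B=q$ lies in the printed range for large $c$. For $\mu>0$ with $g(\mu)>0$, the third lines of (\ref{printed}) and (\ref{correct}) agree exactly when $q=1$, that is, when $P(Z_1<x^*)=1$. For the modified test, (\ref{block}) is unchanged because $m>L$ for large $c$. Steps 2 and 3 then apply with $P(T>L)=1$. \qed

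\begin{remark}\label{rem:elementary}
The printed bounds for $\mu=0$ can be obtained without Brownian motion. For $k=\lceil(cg(0)/\sigma)^2\rceil$ the central limit theorem gives $p_k\to1-\Phi(1)$, so (\ref{block}) is the printed upper bound, as in \cite{TH24}.

For the lower bound, fix $x\in(0,x^*)$, so that $I(x)>0$ by (II), and let $N=\lfloor\varepsilon c^2\rfloor$. An alarm at time $n\le N$ requires $\hat Z_n\ge x$ or $2\max_{j\le N}|S_j|\ge cg(x)$. The inequalities of Chernoff and Kolmogorov give
\[
P(L<T\le N)\le Ne^{-LI(x)}+4\varepsilon\sigma^2/g(x)^2.
\]
The proof that $P(T>L)\to q>0$ used only the strong law. So for a small fixed $\varepsilon$ we get $ET\ge q\varepsilon c^2/2$ for large $c$, which is stronger than the printed lower bound.
\end{remark}

\medskip
\noindent\textbf{Proof of the claim in Example \ref{ex:prefactor}.}
The segment of slope $d+2$ on $[0,1]$ is admissible, so $\gamma\le I(d+2)<g(d+1)$. Let $\tilde P$ be the i.i.d.\ law obtained by tilting each observation by $e^{2Z_i}/h(2)$. Under $\tilde P$ the density of $X_1$ is proportional to $e^{-\sqrt x}$, so $Z_1$ has mean $d$ and finite moments of all orders. Also $I(y)=2y-\ln h(2)$ for $y\ge d$.

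Suppose that $S_k\ge cg^+(S_m/m)$. If $S_m<m(d+1)$, then $S_k\ge cg(d+1)$. This has probability at most $e^{-cg(d+1)}$, because $h(1)=1$.

Otherwise one of the two stretches in (\ref{incl}), say the $i$th, has length $n\le m$ and sum at least $nd+m/2$. Given this stretch, (\ref{expo}) bounds the probability of $\xi_1+\xi_2\ge c\gamma$ by $e^{\xi_i-c\gamma}$. On such a stretch $e^{\xi_i}$ is exactly the likelihood ratio of $\tilde P$ to $P$. Consequently
\[
\pi_c\le e^{-cg(d+1)}+2e^{-c\gamma}\max_{n\le m}\tilde P(S_n-nd\ge m/2).
\]
For every integer $j\ge1$ we have $\tilde E(S_n-nd)^{2j}=O(n^j)$, so the maximum is $O(c^{-j})$ by Markov's inequality. Thus $\pi_c=O(c^{-j}e^{-c\gamma})$ for every $j$, and the claim follows from $ET\ge1/(bc\,\pi_c)$. \qed

\end{document}
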